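# A Short Proof of the Wavelet Rates for Density Derivatives under Size Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Geng, and Jin obtained $L^p$ convergence rates, $1\le p<\infty$, for estimating a density derivative $f^{(d)}$ from size-biased data. In their setting the bias function is known and bounded away from zero and infinity, and $f^{(d)}$ lies in a ball of $B^s_{r,q}$, $s>1/r$, with support of bounded length. We give short proofs of their three theorems for the same estimators. The linear and the hard thresholding upper bounds follow from one estimate for one centered sum. The regular and the sparse lower bounds follow from one counting argument, provided the ball contains a density derivative of norm smaller than its radius. Only two textbook properties of Besov spaces are quoted.

## 1. Introduction

Wavelet thresholding is a standard way to estimate a density whose smoothness varies from place to place. For direct observations, its $L^p$ risk over Besov balls was worked out by Donoho et al. [1]. Often, however, the chance of recording a value depends on its size. One then observes independent variables $Y_1,\dots,Y_n$ with density

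$$
f_Y(y)=\frac{g(y)f(y)}{\mu},\qquad \mu=\int gf, \tag{1}
$$

where $f$ is the unknown density. Throughout, $g$ is known and $0<g_1\le g\le g_2<\infty$. The target is $f^{(d)}$ for a fixed integer $d\ge0$.

In 2004, Efromovich [2] treated model (1) by Fourier methods under $L^2$ loss. In 2010, Ramírez and Vidakovic [3] studied a linear wavelet estimator, and Chesneau [4] studied block thresholding under $L^p$ loss. In 2013, Liu and Wang [5] considered derivatives for direct observations. In 2014, Wang, Geng, and Jin [6] considered derivatives in model (1). They proved a linear upper bound, a minimax lower bound, and a nonlinear upper bound (their Theorems 7, 11, and 17). Our Theorems 3, 5, and 9 reprove these results.

The argument in [6] follows the classical plan of [1] and [7, Chapter 10]. We shorten that plan in three places.

1. In [6], each coefficient error is split into two sums, and Rosenthal's and Bernstein's inequalities are applied to each. Here the error is a bounded multiple of one centered sum, and a single elementary estimate (Lemma 2) supplies all the probability for both upper bounds.
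2. The thresholding error is usually split into four cases, and moment and deviation bounds are then combined by Hölder's inequality. Here it is bounded by a deterministic term plus exactly the quantity estimated in Lemma 2. The deterministic terms are summed once, for all three zones together.
3. In [6], the lower bound takes two constructions, Fano's lemma, and the Varshamov–Gilbert lemma. Here it takes one construction and the Cauchy–Schwarz inequality.

The rates are not new, and the individual devices have precedents. The centering identity is familiar from self-normalized importance sampling [8], and the exponential moment bound in Lemma 2 is the usual first step toward Bernstein's inequality. Lemma 7 is a variant of an inequality of Delyon and Juditsky [9], with a positive-part remainder of the kind used by Goldenshluger and Lepski [10]. Lemma 8 is in the spirit of the optimal recovery calculation in [11]. Counting points in balls instead of constructing a packing comes from Duchi and Wainwright [12], and its chi-square form from Chen, Guntuboyina, and Zhang [13]. Placing one spike in each block is a standard device for sparse normal means [14], and [10] also derives several zones from a common family of bumps. The contribution of this paper is to combine these ideas into a short and complete proof.

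Section 2 fixes the notation. Section 3 contains the stochastic estimate and the linear upper bound. Section 4 proves the lower bound, and Section 5 treats the nonlinear estimator.

## 2. Wavelets and Besov Spaces

Let $\varphi$ be a compactly supported orthonormal scaling function and $\psi$ its compactly supported wavelet. We assume that $\varphi$ is $t$-regular: both functions are $C^t$, and $\psi$ is orthogonal to polynomials of degree less than $t$. For $\chi\in\{\varphi,\psi\}$, write $\chi_{jk}(x)=2^{j/2}\chi(2^jx-k)$. For a function $F$, put

$$
\alpha_{jk}=\int F\varphi_{jk},\qquad \beta_{jk}=\int F\psi_{jk},\qquad P_jF=\sum_k\alpha_{jk}\varphi_{jk}.
$$

We always assume $1\le p<\infty$, $1\le r,q\le\infty$, and $s>1/r$. Write $s=\nu+\eta$, where $\nu$ is an integer and $0<\eta\le1$. The Besov norm is

$$
\|F\|_{B^s_{r,q}}=\|F\|_r+\|F^{(\nu)}\|_r+\big\|z^{-\eta}\omega_r^2(F^{(\nu)},z)\big\|_{L^q((0,\infty),\,dz/z)}, \tag{2}
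$$

where $\omega^2_r(G,z)=\sup_{|y|\le z}\|G(\cdot+2y)-2G(\cdot+y)+G\|_r$.

*Note.* The symbols $\lesssim$, $\gtrsim$, and $\sim$ hide positive constants that depend only on the fixed parameters, and not on $n$, $j$, $k$, or the unknown density. The theorems concern all sufficiently large $n$. We write $x_+=\max(x,0)$.

For a sequence $v=(v_k)$ at level $j\ge0$, define $\|v\|_{j,u}=2^{j(1/2-1/u)}\|v\|_{\ell^u}$ for $1\le u\le\infty$. The following lemma is the only result we quote.

**Lemma 1** (see [7, Chapter 9]). *Every $F\in B^s_{r,q}(\mathbb R)$ with $s>1/r$ has a continuous version, and $\|F\|_\infty\lesssim\|F\|_{B^s_{r,q}}$. If also $s<t$, then $\beta_j=(\beta_{jk})_k$ satisfies $\|\beta_j\|_{j,r}\lesssim2^{-js}\|F\|_{B^s_{r,q}}$ for all $j\ge0$.*

At each point only boundedly many of the functions $\chi_{jk}$, $k\in\mathbb Z$, are nonzero. Hence

$$
\Big\|\sum_kv_k\chi_{jk}\Big\|_p\lesssim\|v\|_{j,p}. \tag{3}
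$$

If $v$ has $O(2^j)$ nonzero entries and $u_1\le u_2$, the usual comparisons of $\ell^u$ norms give

$$
\|v\|_{j,u_1}\lesssim\|v\|_{j,u_2}\le2^{j(1/u_1-1/u_2)}\|v\|_{j,u_1}. \tag{4}
$$

Let $\mathcal F$ be the set of densities $f$ such that $F=f^{(d)}$ has $\|F\|_{B^s_{r,q}}\le L$ and is supported in an interval of length $A$, which may depend on $f$. This is the condition $f^{(d)}\in\tilde B^s_{r,q}(A,L)$ of [6], with the support restriction read as it is used there to count coefficients.

On each side of that interval $f$ is an integrable polynomial, so it vanishes. Thus $f\in C^d$, $\|f\|_\infty\le A^d\|F\|_\infty\lesssim1$, and only $O(2^j)$ of the functions $\chi_{jk}$ at level $j$ meet the support of $f$.

Set $s'=s-(1/r-1/p)_+>0$. For $f\in\mathcal F$ and $s<t$, we have

$$
\|\beta_j\|_{j,p}\lesssim2^{-js'},\qquad \|F-P_jF\|_p\lesssim2^{-js'}. \tag{5}
$$

The first bound follows from Lemma 1 and (4). The second follows from the first and (3), by summing the wavelet expansion of $F\in L^2$ over the levels $j,j+1,\dots$.

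Finally, put $a=d+\tfrac12$, $D=2(s-1/r+d)+1>1$, and

$$
\rho_1=\frac{s}{2(s+d)+1},\quad \rho_2=\frac{s-1/r+1/p}{D},\quad \rho=\min(\rho_1,\rho_2),\quad r_*=\frac{(1+2d)p}{2(s+d)+1}.
$$

Cross-multiplication shows that $\rho_2-\rho_1$ has the sign of $(s+a)/p-a/r$, which is the sign of $r-r_*$.

## 3. Linear Estimator

Following [6], let $\hat\mu=n/\sum_{i=1}^n g(Y_i)^{-1}$ and

$$
\hat\alpha_{jk}=(-1)^d\frac{\hat\mu}{n}\sum_{i=1}^n\frac{(\varphi_{jk})^{(d)}(Y_i)}{g(Y_i)},\qquad
\hat\beta_{jk}=(-1)^d\frac{\hat\mu}{n}\sum_{i=1}^n\frac{(\psi_{jk})^{(d)}(Y_i)}{g(Y_i)}.
$$

The linear estimator is $\hat f^{(d)}_{\rm lin}=\sum_k\hat\alpha_{Jk}\varphi_{Jk}$.

The next lemma bounds the amount by which the coefficient errors exceed a given level. Absolute values and positive parts of sequences are taken entrywise.

**Lemma 2.** *Let $d\le t$ and $f\in\mathcal F$, and let $\Delta_j$ be either $(\hat\alpha_{jk}-\alpha_{jk})_k$ or $(\hat\beta_{jk}-\beta_{jk})_k$. There is a constant $B$, independent of $p$ and $f$, such that*

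$$
E\Big\|\big(|\Delta_j|-uB2^{jd}n^{-1/2}\big)_+\Big\|_{j,p}^p\lesssim\big(2^{ja}n^{-1/2}\big)^p e^{-u^2}
$$

*uniformly over $j\ge0$ and $u\ge0$ with $(1+u)^22^j\le n$.*

*Proof.* Fix $k$, and let $H=(-1)^d(\chi_{jk})^{(d)}$ with $\chi=\varphi$ or $\psi$ as appropriate. Integration by parts shows that the true coefficient is $b=\int Hf$. The weights $\hat\mu/(ng(Y_i))$ add up to one, so

$$
\Delta_{jk}=\frac{\hat\mu}{n}\sum_{i=1}^nU_i,\qquad U_i=\frac{H(Y_i)-b}{g(Y_i)}.
$$

By (1), $EU_i=\mu^{-1}\int(H-b)f=0$. Since $\mu\ge g_1$ and $f$ is bounded,

$$
|U_i|\le\frac{2\|H\|_\infty}{g_1}\lesssim2^{jd}2^{j/2},\qquad EU_i^2\le\frac1{g_1^2}\int H^2f\lesssim2^{2jd}.
$$

Choose $B$ so that $V_i=2g_2U_i/(B2^{jd})$ satisfies $|V_i|\le2^{j/2}$ and $EV_i^2\le1$. Put $Z=n^{-1/2}\sum_iV_i$. As $\hat\mu\le g_2$,

$$
\big(|\Delta_{jk}|-uB2^{jd}n^{-1/2}\big)_+\le\tfrac12B2^{jd}n^{-1/2}\,(|Z|-2u)_+. \tag{6}
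$$

Let $\tau=1+u$, so that $|\tau V_i/\sqrt n|\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $Ee^{\pm\tau Z}\le(1+\tau^2/n)^n\le e^{\tau^2}$. Since $\tau\ge1$, we also have $x_+^p\le C_pe^{\tau x}$ for all real $x$. Therefore

$$
E(|Z|-2u)_+^p\le2C_pe^{\tau^2-2u\tau}=2C_pe^{1-u^2}.
$$

Almost surely, $\Delta_{jk}=0$ unless $\chi_{jk}$ meets the support of $f$. Take $p$th moments in (6), sum over these $O(2^j)$ indices, and multiply by $2^{j(p/2-1)}$. ∎

**Theorem 3.** *Let $1/r<s<t-d$ and $2^J\sim n^{1/(2(s'+d)+1)}$. Then*

$$
\sup_{f\in\mathcal F}E\big\|\hat f^{(d)}_{\rm lin}-f^{(d)}\big\|_p^p\lesssim n^{-s'p/(2(s'+d)+1)}.
$$

*Proof.* By (3), (5), and Lemma 2 with $u=0$, the risk is at most a constant times $(2^{Ja}n^{-1/2})^p+2^{-Js'p}$. Both terms have the stated order. ∎

## 4. Lower Bound and Optimality

Let $\mathbb P_f$ be the law of the sample in model (1). The following change of measure takes into account that $\mu$ depends on $f$.

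**Lemma 4.** *Let $f_0$ and $f=f_0+h$ be densities, with $f_0\ge c_0>0$ wherever $h\ne0$. Put $C_0=g_2^2/(g_1^2c_0)$. Then every event $G$ satisfies*

$$
\mathbb P_f(G)^2\le\mathbb P_{f_0}(G)\exp\big(C_0n\|h\|_2^2\big).
$$

*Proof.* Let $\mu_0=\int gf_0$ and $\mu=\int gf$. Under $f_0$, the likelihood ratio of one observation has second moment

$$
\frac{\mu_0}{\mu^2}\int_{f_0>0}\frac{gf^2}{f_0}=\frac{\mu_0(2\mu-\mu_0)}{\mu^2}+\frac{\mu_0}{\mu^2}\int_{f_0>0}\frac{gh^2}{f_0}\le1+C_0\|h\|_2^2.
$$

The claim follows from independence and the Cauchy–Schwarz inequality. ∎

A lower bound needs some nondegeneracy assumption, because $\mathcal F$ is empty when $L$ is small. The proof in [6] starts from a density in a ball of radius $L/2$ that is constant on an interval. We need only a density with norm below $L$.

**Theorem 5.** *Let $s>1/r$, and suppose that some $f_0\in\mathcal F$ has $\|f_0^{(d)}\|_{B^s_{r,q}}<L$. Then, uniformly over all estimators $\hat F$,*

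$$
\sup_{f\in\mathcal F}E\big\|\hat F-f^{(d)}\big\|_p\gtrsim\max\Big\{n^{-\rho_1},\Big(\frac{\ln n}{n}\Big)^{\rho_2}\Big\}.
$$

*The first term is the larger one when $r>r_*$, and the second when $r\le r_*$.*

*Proof.* Let $m\ge1$ and $K\ge64$ be integers, and put $N=mK$. We show that

$$
nK^{2/r}\le N^{2(s+d)+1}\ln K\quad\Longrightarrow\quad\sup_{f\in\mathcal F}E\big\|\hat F-f^{(d)}\big\|_p\gtrsim N^{-s}K^{1/r-1/p}, \tag{7}
$$

with a constant independent of $m$ and $K$.

(i) *The densities.* By continuity, $f_0\ge c_0>0$ on some interval $[x_0,x_0+b]$. Fix a nonzero $w\in C_c^\infty(0,b)$ with $\int w=0$ and $|w|\le1$. The $N$ bumps $w_k(x)=w(N(x-x_0)-kb)$, $0\le k<N$, have disjoint supports in this interval. Group them into $m$ blocks of $K$ bumps and select one from each block. That is, for a word $\theta\in\{0,\dots,K-1\}^m$, put

$$
f_\theta=f_0+h_\theta,\qquad h_\theta=\gamma\sum_{i=0}^{m-1}w_{iK+\theta_i},\qquad\gamma=\kappa N^{-s-d}K^{1/r},
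$$

where $\kappa>0$ is a small constant. For $l\ge0$ and $1\le u\le\infty$, disjointness gives

$$
\|h_\theta^{(l)}\|_u=\gamma N^lK^{-1/u}\|w^{(l)}\|_u. \tag{8}
$$

In particular, $\|h_\theta^{(d+l)}\|_r\lesssim\kappa N^{l-s}$ for $l=0,\nu,\nu+2$. Since $\omega_r^2(G,z)\le\min(4\|G\|_r,z^2\|G''\|_r)$, it follows that

$$
z^{-\eta}\omega_r^2\big(h_\theta^{(d+\nu)},z\big)\lesssim\kappa\min\big\{(Nz)^{-\eta},(Nz)^{2-\eta}\big\}.
$$

The $L^q(dz/z)$ norm of this minimum is finite and independent of $N$. By (2), $\|h_\theta^{(d)}\|_{B^s_{r,q}}\lesssim\kappa$. Also $\int h_\theta=0$, and $|h_\theta|\le\gamma\le\kappa$ because $K\le N$ and $s>1/r$. Hence every $f_\theta$ belongs to $\mathcal F$ when $\kappa$ is small.

By (8) and the hypothesis in (7), $n\|h_\theta\|_2^2\le\kappa^2\|w\|_2^2\,m\ln K$. After decreasing $\kappa$ if necessary, Lemma 4 gives

$$
\mathbb P_{f_\theta}(G)^2\le K^{m/6}\,\mathbb P_{f_0}(G)\quad\text{for every event }G. \tag{9}
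$$

(ii) *Counting.* If $\theta$ and $\theta'$ differ in at least $m/2$ places, then $h_\theta-h_{\theta'}$ consists of at least $m$ bumps. In that case

$$
\big\|f_\theta^{(d)}-f_{\theta'}^{(d)}\big\|_p\ge\gamma N^dK^{-1/p}\|w^{(d)}\|_p=:2\delta,
$$

so the events $G_\theta=\{\|\hat F-f_\theta^{(d)}\|_p<\delta\}$ and $G_{\theta'}$ are disjoint.

At most $2^mK^{m/2}$ words differ from a given word in fewer than $m/2$ places: choose the places, then the letters. As $K\ge64$, this number is at most $K^{2m/3}$. Thus $\sum_\theta\mathbf 1_{G_\theta}\le K^{2m/3}$ for every sample. There are $K^m$ words, so one of them has $\mathbb P_{f_0}(G_\theta)\le K^{-m/3}$. For this word, (9) gives $\mathbb P_{f_\theta}(G_\theta)^2\le K^{-m/6}\le\frac12$. The risk at $f_\theta$ is therefore at least $(1-2^{-1/2})\delta\sim N^{-s}K^{1/r-1/p}$, which proves (7).

(iii) *The two rates.* First take $K=64$ and $m=\lceil n^{1/(2(s+d)+1)}\rceil$. The hypothesis in (7) holds because $s>1/r$, and the resulting bound is of order $n^{-\rho_1}$.

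Next take $m=1$ and $K=N=\lceil(2Dn/\ln n)^{1/D}\rceil$. Then $N^D\ge\sqrt n$, so $\ln N\ge(\ln n)/(2D)$ and $N^D\ln N\ge n$. This is the hypothesis in (7), and the resulting bound is of order $(\ln n/n)^{\rho_2}$. ∎

When $r\ge p$, we have $s'=s$, and Jensen's inequality gives the following consequence.

**Corollary 6.** *Under the assumptions of Theorems 3 and 5, the linear estimator attains the minimax rate $n^{-\rho_1}$ when $r\ge p$.*

## 5. Nonlinear Estimator

In this section $1\le r<p<\infty$ and $1/r<s<t-d$, so that $s'=s-1/r+1/p$ and $\rho_2=s'/D$. The hard thresholding estimator of [6] is

$$
\hat f^{(d)}_{\rm non}=\sum_k\hat\alpha_{j_0k}\varphi_{j_0k}+\sum_{j=j_0}^{j_1}\sum_k\hat\beta_{jk}\mathbf 1\{|\hat\beta_{jk}|\ge\lambda_j\}\,\psi_{jk},\qquad\lambda_j=c\,2^{jd}\sqrt{\frac jn},
$$

where $c$ is a sufficiently large constant. We allow any levels $0\le j_0\le j_1$ with

$$
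2^{j_0a}n^{-1/2}+2^{-j_1s'}\lesssim\Big(\frac{\ln n}{n}\Big)^{\rho},\qquad j_12^{j_1}=o(n). \tag{10}
$$

The levels chosen in [6] are

$$
\begin{aligned}
&2^{j_0}\sim\big((\ln n)^{(p-r)/r}n\big)^{1/(2(s+d)+1)},&&2^{j_1}\sim n^{\rho_1/s'}&&\text{if }r>r_*,\\
&2^{j_0}\sim n^{(1-2/p)_+/D},&&2^{j_1}\sim(n/\ln n)^{1/D}&&\text{if }r\le r_*.
\end{aligned}\tag{11}
$$

We have inserted the positive part because otherwise $p<2$ would give negative levels, at which $\lambda_j$ is undefined.

Two deterministic lemmas are needed.

**Lemma 7.** *For real numbers $\beta,\hat\beta$ and $\lambda\ge0$,*

$$
\big|\hat\beta\,\mathbf 1\{|\hat\beta|\ge\lambda\}-\beta\big|\le\min(|\beta|,2\lambda)+2\big(|\hat\beta-\beta|-\lambda/2\big)_+.
$$

*Proof.* Put $\Delta=|\hat\beta-\beta|$. Thresholding moves $\hat\beta$ by at most $\lambda$, so the error is at most $\lambda+\Delta\le2\lambda+(\Delta-\lambda/2)_+$. It remains to obtain the bound with $|\beta|$. If $|\hat\beta|<\lambda$, the error equals $|\beta|$. Otherwise $|\beta|+\Delta\ge\lambda$, and the error is $\Delta\le|\beta|+2\Delta-\lambda$. ∎

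Let $R_n=(\ln n/n)^\rho$ if $r\ne r_*$, and $R_n=(\ln n)(\ln n/n)^\rho$ if $r=r_*$.

**Lemma 8.** *Let $f\in\mathcal F$, $j_1\lesssim\ln n$, and $v_{jk}=\min(|\beta_{jk}|,2\lambda_j)$. Then $\sum_{j=0}^{j_1}\|v_j\|_{j,p}\lesssim R_n$.*

*Proof.* Put $\varepsilon=\sqrt{\ln n/n}$. The definition of $\lambda_j$ and Lemma 1 give

$$
\|v_j\|_{j,\infty}\lesssim\varepsilon2^{ja},\qquad\|v_j\|_{j,r}\lesssim2^{-js}.
$$

Define real numbers $0<x<y\lesssim\ln n$ by $\varepsilon2^{xa}=2^{-xs}$ and $\varepsilon2^{ya}=2^{-y(s-1/r)}$. Then $\|v_j\|_{j,p}\lesssim\Phi(j)$, where

$$
\Phi(z)=\begin{cases}\varepsilon2^{za},&z\le x,\\ (\varepsilon2^{za})^{1-r/p}\,2^{-zsr/p},&x\le z\le y,\\ 2^{-zs'},&z\ge y.\end{cases}
$$

The first line comes from (4), the second from $\|v\|_{j,p}\le\|v\|_{j,\infty}^{1-r/p}\|v\|_{j,r}^{r/p}$, and the third from (5).

The formulas agree at the break points, where $\Phi(x)=\varepsilon^{2\rho_1}$ and $\Phi(y)=\varepsilon^{2\rho_2}$. On the three ranges, $\Phi(j)$ is geometric with ratios

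$$
2^a>1,\qquad 2^{a-(s+a)r/p},\qquad 2^{-s'}<1,
$$

none of which depends on $n$. Hence $\max\Phi=\varepsilon^{2\rho}$. A geometric sum with a fixed ratio other than $1$ is at most a constant times its largest term. The middle ratio equals $1$ only when $r=r_*$, and then the middle range has $O(\ln n)$ terms. ∎

**Theorem 9.** *Let $1\le r<p<\infty$, $1\le q\le\infty$, and $1/r<s<t-d$. Let $c\ge2B\sqrt{d+2}$, with $B$ from Lemma 2. For any levels satisfying (10), and in particular for those in (11),*

$$
\sup_{f\in\mathcal F}E\big\|\hat f^{(d)}_{\rm non}-f^{(d)}\big\|_p\lesssim R_n=\begin{cases}(\ln n/n)^{s/(2(s+d)+1)},&r>r_*,\\ (\ln n)\,(\ln n/n)^{s'/(2(s-1/r+d)+1)},&r=r_*,\\ (\ln n/n)^{s'/(2(s-1/r+d)+1)},&r<r_*.\end{cases}
$$

*Proof.* Put $\xi_{jk}=(|\hat\beta_{jk}-\beta_{jk}|-\lambda_j/2)_+$. By (3) and Lemma 7,

$$
\big\|\hat f^{(d)}_{\rm non}-F\big\|_p\lesssim\|\hat\alpha_{j_0}-\alpha_{j_0}\|_{j_0,p}+\|F-P_{j_1+1}F\|_p+\sum_{j=j_0}^{j_1}\|v_j\|_{j,p}+\sum_{j=j_0}^{j_1}\|\xi_j\|_{j,p}.
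$$

The first two terms have expectation $\lesssim2^{j_0a}n^{-1/2}+2^{-j_1s'}\lesssim R_n$, by Lemma 2 with $u=0$, (5), and (10). The third is $\lesssim R_n$ by Lemma 8.

For the fourth, apply Lemma 2 with exponent $1$ and $u=\sqrt{(d+2)j}$. This is allowed for all $j\le j_1$ because $j_12^{j_1}=o(n)$. The choice of $c$ ensures that $\lambda_j/2\ge uB2^{jd}n^{-1/2}$. Together with (4), this gives

$$
\sum_{j=j_0}^{j_1}E\|\xi_j\|_{j,p}\le\sum_{j=j_0}^{j_1}2^jE\|\xi_j\|_{j,1}\lesssim n^{-1/2}\sum_{j\ge0}2^{j(d+3/2)}e^{-(d+2)j}\lesssim n^{-1/2}.
$$

Since $\rho\le\rho_1<\frac12$, this term is also $\lesssim R_n$.

It remains to check that the levels (11) satisfy (10). In both cases $2^{-j_1s'}\lesssim(\ln n/n)^\rho$ and $2^{j_1}\lesssim n^{\rho/s'}\le n^{1/D}$ with $D>1$, which settles the conditions on $j_1$. If $r>r_*$, then $a(p-r)/r<s$, so

$$
2^{j_0a}n^{-1/2}\sim(\ln n)^{a(p-r)/(2r(s+a))}\,n^{-\rho_1}\le(\ln n/n)^{\rho_1}.
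$$

If $r\le r_*$, then $2^{j_0a}n^{-1/2}$ is of order $n^{-\rho_2-2d/(pD)}$ for $p\ge2$ and of order $n^{-1/2}$ for $p<2$. Both are at most $n^{-\rho}$. ∎

**Corollary 10.** *Under the assumptions of Theorems 5 and 9, the nonlinear estimator attains the minimax rate when $r<r_*$, and attains it up to a power of $\ln n$ when $r_*\le r<p$.*

*Remark 11.* Theorem 9 gives Theorem 17 of [6], and the logarithmic exponents left unspecified there can be taken as $\theta_1=\rho_1$ and $\theta_2=1+\rho_2$. In the case $r=r_*$, formula (93) of [6] omits the minus sign in the exponent of $n$. We have proved the intended, stronger bound.

*Remark 12.* The levels $j_0=0$ and $2^{j_1}\sim n/(\ln n)^2$ also satisfy (10), and they do not involve $s$, $r$, $q$, or $p$. The constant $B$ depends only on $d$, $g_1$, $g_2$, the wavelets, and an upper bound for $\|f\|_\infty$.
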